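# Optimal Implicit Bias in Linear Regression with Many Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

An over-parameterized linear model fits its training data in infinitely many ways, and mirror descent picks the fit that minimizes a convex potential. For one output and a separable potential, Varma and Hassibi bounded the generalization error of this fit from below by a constant $\alpha_*^2$ defined through Fisher information. We ask, "Can a convex potential do better by coupling several statistically independent outputs?" With $n$ features and $k$ outputs, we prove that the bound holds for every convex potential on the weight matrix as long as $k=o(n)$. No separability, symmetry or condition number bound is needed. The range $o(n)$ is best possible. For Rademacher parameters, noise level $\sigma$ and a small sampling ratio, $\alpha_*^2\ge0.9$, yet the optimal convex error falls from a constant to nearly zero as $k$ passes $n/\log(1/\sigma)$ in order of magnitude. Finally, with sufficiently many outputs, a data-independent convex potential reproduces the best of all interpolators, for every prior.

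## 1 Introduction

When a model has more parameters than training examples, the training loss does not determine the learned weights. The optimization algorithm makes the remaining choice, and this *implicit bias* decides how well the model generalizes. For linear models, mirror descent started at the minimizer of its potential $\Psi$ converges to the interpolator of least potential (Gunasekar et al., 2018; Azizan and Hassibi, 2019).

Varma and Hassibi (2025) treated $\Psi$ as a design variable. For Gaussian features and a scalar label, they derived a lower bound $\alpha_*^2$ on the error of separable convex potentials. They also constructed a potential that attains it under a log-concavity condition.

Many models have several outputs, and a layer of a network may have as many outputs as inputs. The weights then form a matrix, and matrix mirror descent converges to
$$\hat W:=\arg\min_{W\in\mathbb R^{n\times k}}\Psi(W)\quad\text{s.t.}\quad XW=Y\tag{1}$$
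(Akhtiamov et al., 2026). Suppose that the outputs have independent parameters and independent noise. Given $X$, the labels of one output say nothing about any other, so coupling them appears useless. This leads to the following question:

*How many independent outputs does a convex implicit bias need in order to beat the single-output limit?*

Coupling can help because the potential is fixed before $X$ is drawn. The fitted weights of a few outputs reveal directions in the row space of $X$, and the potential can use these directions to decode the other outputs. Each direction supplies about $\log(1/\sigma)$ nats about each output, which suggests that $n/\log(1/\sigma)$ outputs are needed. We show that this scheme can be carried out by a convex potential, and that no convex potential needs fewer outputs in order of magnitude.

### 1.1 Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $X^+$ for the pseudo-inverse. The columns of $W$ are $\beta_1,\dots,\beta_k$, and $W'=[\beta_2,\dots,\beta_k]$. The variables $H,H'$ are independent standard Gaussians. For a random variable $V$ with side information $S$, let
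$$\operatorname{mmse}(V;t\mid S):=\mathbb E\operatorname{Var}(V\mid V+\sqrt tH,S).$$
KL and TV denote relative entropy and total variation distance. An event holds w.h.p. if its probability tends to one.

## 2 Problem Setup

The data are $X\in\mathbb R^{m\times n}$ and $Y=XW^*+\sigma Z\in\mathbb R^{m\times k}$, with $\sigma>0$.

**Assumption 1** (High-dimensional asymptotics). We have $m/n\to\delta\in(0,1)$. The number of outputs $k$ may depend on $n$.

**Assumption 2** (Gaussian features and noise). Given $\Sigma$ and $W^*$, the rows of $X$ are i.i.d. $\mathcal N(0,\Sigma/n)$, and $Z$ is an independent standard Gaussian matrix.

**Assumption 3** (Independent outputs). Let $(\Lambda,B)$ be a pair with $\Lambda$ positive and bounded and $\mathbb EB^2<\infty$. We have $\Sigma=\operatorname{diag}(\lambda_i^2)$, where the $\lambda_i$ are i.i.d. copies of $\Lambda$. Given $\Sigma$, the entries $W^*_{ij}$ are independent with laws $P_{B\mid\Lambda=\lambda_i}$.

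For $k=1$ this is the model of Varma and Hassibi. The generalization error of output $j$ and the average error are
$$r_j:=\sigma^2+\frac1n\big|\Sigma^{1/2}(\hat\beta_j-\beta_j^*)\big|^2,\qquad r:=\frac1k\sum_{j=1}^kr_j.$$

Let $\mathcal C_k$ be the class of all convex $\Psi:\mathbb R^{n\times k}\to\mathbb R$ for which (1) has a unique solution almost surely. A potential may depend on the dimensions, the prior, $\sigma$ and $\Sigma$, but not on $(X,Y)$.

### 2.1 Contributions

- **Fundamental limits.** The bound $\alpha_*^2$ holds throughout $\mathcal C_k$ whenever $k=o(n)$ (Theorem 3.1).
- **The critical number of outputs.** For discrete priors, a convex potential has error $O\big(\sigma+\lceil n/\log(1/\sigma)\rceil/k\big)$ (Theorem 3.3). For the Rademacher prior and small $\delta$, a matching lower bound on $k$ holds (Theorem 3.2 and Corollary 3.4).
- **Optimal implicit bias.** As $k\to\infty$ in fixed dimension, convex potentials implement every interpolation rule that is invariant under rotations of the samples, including the Bayes-optimal one (Theorem 3.5).

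### 2.2 Related Work

Fisher information bounds for optimally designed convex estimators originate with Bean et al. (2013) and Advani and Ganguli (2016). Celentano and Montanari (2022) showed that least squares with a permutation-invariant convex penalty, under a width condition, cannot beat Bayes approximate message passing. Tan, Yang and Rush (2026) proved the analogous bound for rotationally invariant designs and separable penalties. Together with Varma and Hassibi (2025), these are the closest earlier results, and all concern one output. Oravkin and Rebeschini (2021) found the best interpolator that is linear in the labels.

Matrix-valued convex estimators with a fixed number of columns have been analyzed through message passing (Loureiro et al., 2021) and the Kac–Rice formula (Asgari, Montanari and Saeed, 2025). A Gaussian min–max theorem for matrix variables is the subject of arXiv:2612.44434. We know of no earlier lower bound that is uniform over all convex matrix potentials, and of no example in which coupling independent outputs breaks the convex barrier.

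Our lower bounds use a change of variables of Kac–Rice type instead of Gaussian comparison. Excluding a band of errors and then invoking continuity is the idea behind overlap gap arguments (Gamarnik, 2021). Approximating a low-rank tilt by product measures is in the spirit of Eldan (2018). Our construction uses the familiar fact that a few precise measurements identify a discrete vector (see Wu and Verdú, 2012). It also borrows convexification by a large quadratic from augmented Lagrangian methods (Hestenes, 1969).

## 3 Main Results

We first recall the scalar equation that defines the bound. We then state the lower bounds, followed by the constructions.

### 3.1 The Non-Linear Equation

Let $V_\alpha=B+\frac{\alpha}{\sqrt\delta\Lambda}H$. Let $\mathcal I_\Lambda(V_\alpha)$ be the Fisher information of $\Lambda V_\alpha$ given $\Lambda$, averaged over $\Lambda$. Define
$$\alpha_*:=\sup\Big\{\alpha>0:\ \alpha^2<\frac{\delta\sigma^2}{1-\delta}+\frac{\delta(1-\delta)}{\mathcal I_\Lambda(V_\alpha)}\Big\}.\tag{2}$$
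The supremum is finite by the Cramér–Rao inequality. At $\alpha_*$ the two sides are equal, which is the equation of Varma and Hassibi. They state that its solution is unique. Section 4 shows that there can be several solutions, so we specify the choice through (2).

Put $\tau^2:=\sigma^2/(1-\delta)$, and write $\alpha^2=\delta(\tau^2+t)$ with $t>0$. By Proposition A.1(a), the inequality in (2) is equivalent to
$$\operatorname{mmse}(\Lambda B+\tau H';t\mid\Lambda)>\delta t.\tag{3}$$

### 3.2 Fundamental Limits

**Theorem 3.1** (Lower bound for $o(n)$ outputs). *Let Assumptions 1–3 hold, with $\sigma>0$ fixed and $k=o(n)$. For every sequence of potentials in $\mathcal C_k$ and every $\epsilon>0$, we have $r\ge\alpha_*^2-\epsilon$ w.h.p.*

Where the attainment theorem of Varma and Hassibi applies, using their potential on each column gives every output the limiting error $\alpha_*^2$. In that case nothing is gained by coupling coordinates or by coupling $o(n)$ outputs.

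For the Rademacher prior, a weaker bound holds up to an explicit number of outputs, uniformly in the noise level.

**Theorem 3.2** (Outputs needed). *Let $\Lambda=1$, let $B$ be uniform on $\{\pm1\}$, and let $\delta\le1/25$. There is $c>0$ with the following property. If $\sigma=\sigma_n\in(0,1/2]$ and $k\le cn/\log(1/\sigma)$, then every sequence of potentials in $\mathcal C_k$ has $r\ge1/5$ w.h.p.*

Both theorems are proved in Appendices B and C. The optimality of $\hat W$ is certified by only $k$ linear combinations of the training equations. The likelihood of this certificate, as a function of one column of $W^*$, is explicit up to a polynomial of degree $2k$. The whole Hessian of $\Psi$ enters through that polynomial, and its effect can be bounded using the degree alone.

### 3.3 Optimal Implicit Bias

**Theorem 3.3** (Outputs that suffice). *Let $\Lambda=1$, let $B$ be centered with finite support, and let $\delta\in(0,1)$. There is $C=C(\delta,P_B)$ such that, for all sequences $\sigma\in(0,1/2]$ and $k$, some smooth, strongly convex potentials satisfy*
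$$r\le C\Big(\sigma+\frac1k\Big\lceil\frac{n}{\log(1/\sigma)}\Big\rceil\Big)\quad\text{w.h.p.}$$

**Corollary 3.4** (Critical number of outputs). *In the setting of Theorem 3.2, $\alpha_*^2\ge0.9$ for every $\sigma$, and the following hold.*

1. *There are $c,C,\sigma_0>0$ such that, for $e^{-n}\le\sigma\le\sigma_0$, achieving $r<1/5$ w.h.p. is impossible when $k\le cn/\log(1/\sigma)$ and possible when $k\ge Cn/\log(1/\sigma)$.*
2. *For all $\gamma,\epsilon>0$, there is a fixed $\sigma>0$ at which $k=\lceil\gamma n\rceil$ outputs allow $r\le\epsilon$ w.h.p.*

*Proof.* Both items follow from Theorems 3.2 and 3.3. For the bound on $\alpha_*$, reveal $H'$ and use $|\tanh x|\le|x|$ to get
$$\operatorname{mmse}(B+\tau H';t)\ge1-\mathbb E\tanh^2(t^{-1}+t^{-1/2}H)\ge1-t^{-1}-t^{-2}.$$
Hence (3) holds at $t=0.9/\delta\ge22.5$. ∎

Thus $o(n)$ in Theorem 3.1 cannot be replaced by $\gamma n$ for any $\gamma>0$. With more outputs still, convexity ceases to restrict the interpolator.

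**Theorem 3.5** (Arbitrary interpolators). *Fix $m<n$, $\Sigma$ and $\sigma>0$. Let $\mathcal A(X,y)$ be a Borel rule with $X\mathcal A(X,y)=y$ and $\mathcal A(OX,Oy)=\mathcal A(X,y)$ for all orthogonal $O$. For every $\epsilon>0$ there is $q$ such that, for each $k>q$, some smooth, strongly convex potential satisfies*
$$\mathbb P\big(|\hat\beta_j-\mathcal A(X,y_j)|>\epsilon\big)<\epsilon\qquad\text{for all }j>q.$$

The interpolator of least expected error is the projection of the posterior mean onto $\{\beta:X\beta=y\}$ in the $\Sigma$-norm. It has the required invariance, so Theorem 3.5 applies to it for every prior. Theorems 3.3 and 3.5 are proved in Appendix D.

**Remark 3.6** (Computation). The constructed potentials contain a decoder and may be very expensive to evaluate. They show what a convex implicit bias can express, and do not give efficient algorithms.

## 4 Examples

**Rademacher.** Take $\delta\le1/25$. The Gaussian part of $V_{\alpha_*}$ has variance $\alpha_*^2/\delta>1$, so $V_{\alpha_*}$ is log-concave. The unbounded improvement in Corollary 3.4 therefore occurs under the condition used to attain the single-output bound. When $\sigma=e^{-n}$, a bounded number of outputs already breaks the bound.

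This prior also gives several solutions of the scalar equation. For small $\sigma$, inequality (3) holds as $t\to0$ and at $t=0.9/\delta$. It fails for large $t$. It also fails at $t=\sigma$, where the sign of the observation has squared error $O(\sigma^2)$.

**Gaussian.** For centered Gaussian $B$ independent of $\Lambda$, the best interpolator is linear in the labels, so it is that of Oravkin and Rebeschini (2021). Varma and Hassibi note that it lies outside their class because its potential depends on the data. By Theorem 3.5, enough outputs remove the need for this dependence.

## 5 Conclusion

The Fisher information bound limits every convex implicit bias with $o(n)$ independent outputs, and it can fail by an arbitrary factor with $\gamma n$ outputs. For Rademacher parameters and small $\delta$, the transition occurs at order $n/\log(1/\sigma)$. We have not determined the constant in this threshold, or the exact optimal error as a function of $k/n$.

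## A Useful Facts

**Proposition A.1** (Known facts).

(a) (Brown's identity) $\operatorname{mmse}(V;t)=t-t^2\mathcal I(V+\sqrt tH)$, where $\mathcal I$ is Fisher information.

(b) (Chebyshev) If a polynomial of degree at most $d$ is bounded by $1$ in absolute value on a subinterval of $[0,1]$ of length $l$, then it is bounded by $(4/l)^d$ on $[0,1]$.

(c) For $g\sim\mathcal N(0,I_d)$ and any $x$, the variable $|g+x|^2$ stochastically dominates $\chi_d^2$. Also, $\mathbb P(\chi_d^2\le\eta d)\le(e\eta)^{d/2}$.

(d) (Halgreen, 1979) If $T$ has an inverse gamma law and $\eta\in(0,1)$, then $T\overset d=\eta T+T_1$ for some $T_1\ge0$ independent of $T$.

(e) Suppose that finite convex functions $\Psi_l$ converge pointwise to $\Psi$, and that $\Psi$ has a unique minimizer on an affine set. Then the minimizers of $\Psi_l$ on that set converge to it.

By (e), mollifying $\Psi$ and adding a small quadratic moves $\hat W$ arbitrarily little in probability. In the lower bounds we therefore assume that $\Psi$ is smooth and strongly convex.

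We also need a scalar lemma. Fix $R,t>0$ and a compact set $\mathcal T\subset(0,\infty)$. Let $p$ be the law of $V=\vartheta+\tau_1H'$, where $|\vartheta|\le R$ and $\tau_1\in\mathcal T$. Let $p_y$ be the law of $V$ given $V+\sqrt tH=y$. Conditioning on $\vartheta$ shows that $p_y$ is the law of
$$\frac{\tau_1^2y+t\vartheta'}{\tau_1^2+t}+\sqrt{\frac{\tau_1^2t}{\tau_1^2+t}}\,H'\tag{4}$$
for some independent $\vartheta'$ with $|\vartheta'|\le R$. In particular, its variance is at most $R^2+t$.

**Lemma A.2.** *For every $\epsilon>0$ there is $\epsilon'>0$, uniform over such $p$, with the following property. Let $(\xi,\omega)$ be random, and let $y,u$ be real functions of $\omega$. If*
$$\mathrm{TV}(\operatorname{Law}(\xi),p)\le\epsilon'\quad\text{and}\quad\mathbb E\,\mathrm{TV}(\operatorname{Law}(\xi\mid\omega),p_y)\le\epsilon',$$
*then $\mathbb E(\xi-u)^2\ge\operatorname{mmse}(V;t)-\epsilon$.*

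*Proof.* Take counterexamples with $\epsilon'\to0$. Along a subsequence, $\tau_1$ and the law of $\vartheta$ converge. Then the mmse converges, $p$ converges in TV, and $p_y$ converges in TV locally uniformly in $y$. The mixtures $\mathbb Ep_y$ are tight, so the variables $y$ are tight by (4). Any limit law $\zeta$ of $y$ satisfies $\int p_y\,\zeta(dy)=p$ for the limiting prior.

Let $\varphi_t$ be the $\mathcal N(0,t)$ density. Since $p>0$ everywhere, Bayes' formula gives
$$\int\varphi_t(y-v)\frac{\zeta(dy)}{(p*\varphi_t)(y)}=1\quad\text{for a.e. }v.$$
By uniqueness of Laplace transforms, $\zeta=p*\varphi_t$. Thus, for every $A>0$,
$$\liminf\mathbb E(\xi-u)^2\ge\int\Big[\inf_x\int\min\{(v-x)^2,A\}\,p_y(dv)\Big]\zeta(dy).$$
As $A\to\infty$, the right side increases to the mmse, a contradiction. ∎

## B Likelihood of the Solution Path

In this appendix we study the *reduced model*
$$Y=X[\theta,0,\dots,0]+\varsigma Z.$$
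Here $X$ has i.i.d. $\mathcal N(0,1/n)$ entries, $\varsigma>0$, and $k<\min\{m,(n-m)/2\}$. The potential is smooth, strongly convex and does not depend on $(\theta,X,Z)$.

For $a\in\mathbb R^k$ with $a_1=1$, define
$$\rho_a(W,\theta):=\varsigma^2|a|^2+\frac1n|Wa-\theta|^2,\qquad\rho:=\min_{a:\,a_1=1}\rho_a.$$
Thus $\rho$ is the error of the first output after the best linear correction by the other outputs.

Fix $W_0$. For $s\ge0$, let $W(s)$ solve (1) for $\Psi_s=\Psi+\frac s2\|W-W_0\|_F^2$. The function $f(s):=\|W(s)-W_0\|_F^2$ is smooth and nonincreasing. There is a unique multiplier $\Gamma\in\mathbb R^{m\times k}$ with
$$\nabla\Psi_s(W(s))=X^T\Gamma.$$

Choose an orthogonal matrix $O$, as a Borel function of $\Gamma$, such that the last $m-k$ rows of $O\Gamma$ vanish. Split $OX$ into its first $k$ rows $X_1$ and its remaining rows $X_2$. We call $\omega=(s,\Gamma,X_1)$ the *certificate*. It determines $X^T\Gamma$, and hence $W=W(s)$.

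For each $\theta\in\mathbb R^n$, define a measure on certificates by
$$\mu_\theta(A):=\mathbb E\int_0^\infty\mathbf 1\{\omega(s)\in A,\ f(s)\le n^3,\ \|X_1\|\le3\}\,(-f'(s))\,ds.$$
Since $f$ is monotone, **the total mass of $\mu_\theta$ is at most $n^3$ for every $\theta$.**

### B.1 The Likelihood Bound

**Lemma B.1.** *Let $L=(4en/k)^{2k}$. There is a measure $\nu$, not depending on $\theta$ and supported on $\{\|X_1\|\le3\}$, such that $\mu_\theta(d\omega)=\ell(\omega,\theta)\nu(d\omega)$ and*
$$L^{-1}\varsigma^{2k}\rho^{-(m+k)/2}\ \le\ \ell(\omega,\theta)\exp\Big(\frac{|X_1(\beta_1-\theta)|^2}{2\varsigma^2}\Big)\ \le\ L\rho^{-(m-k)/2}.\tag{5}$$

*Proof.* **Change of variables.** Put $\mathsf X=I_k\otimes X$, $M=(\nabla^2\Psi_s(W))^{-1}$ and $v=\operatorname{vec}(W-W_0)$. For fixed $s$ and full-rank $X$, the map
$$\Gamma\mapsto Y=X(\nabla\Psi_s)^{-1}(X^T\Gamma)$$
is a diffeomorphism with Jacobian $\det(\mathsf XM\mathsf X^T)$. Differentiating the optimality conditions in $s$ gives
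$$-f'(s)=2v^T\big(M-M\mathsf X^T(\mathsf XM\mathsf X^T)^{-1}\mathsf XM\big)v.$$
By the Schur complement formula, the product of $-f'(s)$ and the Jacobian is
$$J=2\det\left[\begin{pmatrix}\mathsf X\\v^T\end{pmatrix}M\begin{pmatrix}\mathsf X\\v^T\end{pmatrix}^{T}\right].$$

Replacing $X$ by $OX$ preserves $J$, Lebesgue measure and the Gaussian densities. Moreover, $M$ and $v$ depend only on $\omega$. Write $w=\beta_1-\theta$. Up to a factor depending only on $\omega$, the Lebesgue density of $\mu_\theta$ is therefore
$$e^{-|X_1w|^2/2\varsigma^2}\int J(\omega,X_2)\exp\Big(-\frac{|X_2w|^2+\|X_2W'\|_F^2}{2\varsigma^2}-\frac n2\|X_2\|_F^2\Big)dX_2.\tag{6}$$

**Reduction to a polynomial.** Let $S=(nI+W'W'^T/\varsigma^2)^{-1}$. Minimizing the quadratic $\rho_a$ gives $\rho=\varsigma^2+w^TSw$. Substitute $X_2=\Xi S^{1/2}$, and let $u$ be a unit vector parallel to $S^{1/2}w$.

Without the term $|X_2w|^2$, the weight in (6) makes $\Xi$ standard Gaussian. That term shrinks the standard deviation of $\Xi u$ to $x:=\varsigma/\sqrt\rho\le1$. So the integral equals a function of $\omega$ times $x^{m-k}\phi(x)$, where
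$$\phi(x):=\mathbb E\,J\big(\omega,\ \Xi(I-(1-x)uu^T)S^{1/2}\big).$$

The value $\phi(1)$ does not depend on $\theta$. As $x$ varies, $\mathsf X$ moves along a matrix of rank at most $k$. By Cauchy–Binet, $J$ is then a sum of squares of polynomials of degree at most $k$ in $x$. Hence $\phi$ is a nonnegative polynomial of degree at most $2k$.

**Bounding the polynomial.** Let $x\in(0,1]$ and $x'\in[(1-k/n)x,x]$. Since $J\ge0$, comparing the densities of $x'\Xi u$ and $x\Xi u$ gives
$$\phi(x')\le(x/x')^{m-k}\phi(x)\le e^{2k}\phi(x).$$
Proposition A.1(b) now yields $\sup_{[0,1]}\phi\le Lx^{-2k}\phi(x)$. Applying this at $x$ and at $1$, we obtain
$$L^{-1}x^{2k}\phi(1)\le\phi(x)\le L\phi(1).$$
Absorbing $\varsigma^{m-k}\phi(1)$ and the other $\theta$-free factors into $\nu$ proves (5). ∎

### B.2 Crossing a Band of Errors

Now let $\theta\sim\pi$ be independent of $(X,Z)$, with $|\theta|^2\le Kn$ w.h.p. for a constant $K$. For $0<\rho_1<\rho_2\le K$, define the *band*
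$$\mathcal B:=\{(\theta,\omega):|\theta|^2\le Kn,\ \rho_1\le\rho\le\rho_2\}.$$
Let $\mathsf m$ be the supremum over $W_0$ of its mass under $\pi(d\theta)\mu_\theta(d\omega)$.

**Lemma B.2.** *Uniformly in $\Psi$,*
$$\mathbb P\big(\rho(\hat W,\theta)\le\rho_1,\ \|\hat W\|_F^2\le n^{5/2}\big)\le o(1)+\frac{\mathsf m}{n\varsigma^2(\sqrt{\rho_2/\rho_1}-1)^2}.$$

*Proof.* Draw $W_0$ independently, with i.i.d. $\mathcal N(0,\kappa^2)$ entries and $\kappa^2=4K/(1-\delta)$. As $s\to\infty$, $W(s)$ converges to the projection $W(\infty)$ of $W_0$ onto the feasible set.

The columns of $W(\infty)-W_0$ lie in the row space of $X$. Hence $n\rho(W(\infty),\theta)$ is at least the squared distance from $W_0e_1-\theta$ to the span of the rows of $X$ and the columns of $W_0'$. By Proposition A.1(c), this dominates $\kappa^2\chi^2_{n-m-k+1}$. So w.h.p.
$$\rho(W(\infty),\theta)>\rho_2,\qquad\|X\|\le3,\qquad\|W_0\|_F=O(n),\qquad|\theta|^2\le Kn.$$

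Suppose that these events and the event of the lemma all occur. Then $f\le n^3$ along the whole path. By continuity, there is an interval $[s_1,s_2]$ on which $\rho$ stays in $[\rho_1,\rho_2]$ and goes from $\rho_1$ to $\rho_2$.

The optimal $a$ at $s_1$ has $|a|^2\le\rho_1/\varsigma^2$. Using the same $a$ at $s_2$, the triangle inequality gives
$$\|W(s_2)-W(s_1)\|_F^2\ge n\varsigma^2(\sqrt{\rho_2/\rho_1}-1)^2.$$

The matrix $W(s_2)$ is the projection of $W_0$ onto the convex set $\{W:XW=Y,\ \Psi(W)\le\Psi(W(s_2))\}$. This set contains $W(s_1)$, so
$$f(s_1)-f(s_2)\ge\|W(s_2)-W(s_1)\|_F^2.$$
Markov's inequality for the integral of $-f'$ over the band completes the proof. ∎

## C Fundamental Limits

It is enough to treat one output at a time. If $r<x-\epsilon$, then at least a fraction $\epsilon/x$ of the outputs have $r_j<x$. By Markov's inequality,
$$\mathbb P(r<x-\epsilon)\le\frac x\epsilon\max_j\mathbb P(r_j<x,\ r<x).\tag{7}$$
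Since the potential is arbitrary, we may relabel the maximizing output as $j=1$.

### C.1 Proof of Theorem 3.1

We first identify the bands that have vanishing mass.

**Lemma C.1.** *In the reduced model, fix $\varsigma,R,t>0$ and let $k=o(n)$. Suppose that the coordinates of $\theta$ are independent, each with a law of the form in Lemma A.2, and that*
$$\liminf\frac1n\sum_i\operatorname{mmse}(\theta_i;t)>\delta t.$$
*Take $\rho_1=(m+k)t/n$ and $\rho_2=\rho_1+n^{-1/2}$. Then $\mathsf m\to0$, uniformly in $\Psi$.*

*Proof.* **Gaussian comparison of likelihoods.** For $a_1=1$, put
$$\ell_a(\omega,\theta):=\rho_1^{-m/2}\exp\Big(-\frac{|X_1(\beta_1-\theta)|^2}{2\varsigma^2}-\frac n{2t}(\rho_a-\rho_1)\Big).$$
We have $\log L=o(n)$ and $\log(\rho/\rho_1)\le(\rho_a-\rho_1)/\rho_1$. The lower bound in (5) therefore gives
$$\ell_a\le e^{o(n)}\ell\qquad\text{for all }a,\omega,\theta.\tag{8}$$

The quantity $\sqrt{\rho_a}$ is the distance from $(0,\theta/\sqrt n)$ to $(\varsigma a,Wa/\sqrt n)$. For fixed $\omega$, the second point ranges over an affine space of dimension $k-1$. On $\mathcal B$, the optimal point has bounded norm.

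A $(k/n)$-net of this bounded region gives a set $\mathcal N_\omega$ of at most $(Cn/k)^k=e^{o(n)}$ vectors $a$, which can be chosen measurably. On $\mathcal B$, the best $a\in\mathcal N_\omega$ satisfies $\rho_a\le\rho_1+o(1)$. For that $a$, the upper bound in (5) gives
$$\ell\le e^{o(n)}\ell_a.\tag{9}$$

**Domination by a product measure.** Let $\pi_y$ be the posterior of $\theta$ after observing it in Gaussian noise of variance $t$, with observed value $y\in\mathbb R^n$. This is a product measure. Given $(\omega,a)$, let $h\in\mathbb R^k$ minimize the strongly convex function
$$\frac{\varsigma^2}2|h|^2+\log\int e^{\langle h,X_1(\theta-\beta_1)\rangle}\,\pi_{Wa}(d\theta).$$
Set $y=Wa+tX_1^Th$. The mean $\bar\theta$ of $\pi_y$ satisfies $X_1(\bar\theta-\beta_1)=-\varsigma^2h$. Expanding the square around $\bar\theta$ gives
$$\ell_a\,\pi(d\theta)=N_{\omega,a}\,e^{-|X_1(\theta-\bar\theta)|^2/2\varsigma^2}\,\pi_y(d\theta)$$
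for a constant $N_{\omega,a}$.

Under $\pi_y$, we have $\mathbb E|X_1(\theta-\bar\theta)|^2\le9k(R^2+t)$. Jensen's inequality and (8) give $N_{\omega,a}\le e^{o(n)}\bar\ell(\omega)$, where $\bar\ell:=\int\ell\,d\pi$. Thus
$$\ell_a\,\pi\le e^{o(n)}\bar\ell(\omega)\,\pi_y,\qquad\int\bar\ell\,d\nu\le n^3.\tag{10}$$

**Contradiction.** Suppose that the band has mass at least $\epsilon>0$ along a subsequence. Normalize the restriction of $\pi(d\theta)\mu_\theta(d\omega)$ to $\mathcal B$, and adjoin the best net point $a$. This gives a law $Q$ of $(\omega,a,\theta)$.

Define $Q_0$ by drawing $\omega$ proportionally to $\bar\ell\,d\nu$, then $a$ uniformly from $\mathcal N_\omega$, and then $\theta\sim\pi_y$. By (9) and (10), $Q\le e^{o(n)}Q_0$. The $\theta$-marginal satisfies $Q_\theta\le(n^3/\epsilon)\pi$. By the chain rule,
$$\mathbb E_Q\,\mathrm{KL}(Q_{\theta\mid\omega,a}\,\|\,\pi_y)=o(n),\qquad\mathrm{KL}(Q_\theta\,\|\,\pi)=o(n).$$

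Relative entropy with respect to a product measure dominates the sum over coordinates. By Pinsker's inequality, both hypotheses of Lemma A.2 therefore hold with $\epsilon'=o(1)$ for all but $o(n)$ coordinates. Applying that lemma with $u=(Wa)_i$ gives
$$\frac1n\sum_i\operatorname{mmse}(\theta_i;t)-o(1)\le\frac1n\mathbb E_Q|Wa-\theta|^2\le\mathbb E_Q\rho_a\le\delta t+o(1).$$
This contradicts the hypothesis. ∎

We now prove the theorem. Fix $t>0$ satisfying (3).

**Step 1: Conditioning.** Let $S=\Lambda B\,\mathbf 1\{|\Lambda B|>R\}$. By continuity, for every sufficiently small $\eta>0$ there is $R$ such that
$$\operatorname{mmse}(\Lambda B+\sqrt{1-\eta}\,\tau H';t\mid\Lambda,S)>\delta t.\tag{11}$$

Replace $W$ by $\Sigma^{1/2}W$, which makes the design isotropic. Condition on $\Sigma$, on the last $k-1$ columns of $W^*$, and on the variables $S_i$ of the first column. Translate $W$ by these known quantities. The true matrix becomes $[\vartheta,0]$, where the $\vartheta_i$ are independent and bounded by $R$. The potential remains smooth and strongly convex.

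**Step 2: Moving noise into the parameter.** Lemma C.1 needs a parameter with a Gaussian component. Write $Z=[z,Z']$ and $\tilde X=[X,Z'/\sqrt n]$, and let $\tilde P$ project onto the row space of $\tilde X$. The constraints are
$$\tilde X\binom{\beta_1-\vartheta}{0}=\sigma z,\qquad\tilde X\binom{W'}{-\sigma\sqrt nI_{k-1}}=0.$$
Thus $\hat W$ is a function of $(\vartheta,\tilde P,\xi)$, where $\xi=\sigma\tilde X^+z$.

Given $\tilde P$, the vector $\xi$ is spherically symmetric in the row space. By the inverse Wishart law, $|\xi|^2\sim n\sigma^2\chi_m^2/\chi^2_{n-m+k}$, with independent chi-squares. Hence
$$(\tilde P,\xi)\overset d=(\tilde P,\sqrt T\,\tilde Pg),$$
where $T\sim n\sigma^2/\chi^2_{n-m+k}$ and $g\sim\mathcal N(0,I_{n+k-1})$ are independent of each other and of the data. In particular, $|\xi|^2/n\to\delta\tau^2$ in probability.

By Proposition A.1(d), $T\overset d=\eta T+\tau_1^2$ for an independent $\tau_1$. Comparing means and variances gives $\tau_1^2\to(1-\eta)\tau^2$ in probability. Adding conditionally independent Gaussians shows that
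$$(\tilde P,\xi)\overset d=(\tilde P,\ \tau_1\tilde Pg+\sqrt\eta\,\xi).$$
So the law of $(\vartheta,\hat W)$ is unchanged if we replace $\sigma z$ by $\tau_1\tilde Xg+\varsigma z$, where $\varsigma=\sqrt\eta\,\sigma$. We make this replacement.

**Step 3: Applying the reduced model.** Split $g=(g_1,g_2)\in\mathbb R^n\times\mathbb R^{k-1}$, and condition on $(\tau_1,g_2)$. Put
$$\theta=\vartheta+\tau_1g_1,\qquad b=\frac{\tau_1g_2}{\sigma\sqrt n},\qquad\tilde W=[\beta_1-W'b,\ \sqrt\eta\,W'].$$
The constraint becomes $X\tilde W=X[\theta,0]+\varsigma Z$, which is the reduced model.

By (11) and the law of large numbers, the hypothesis of Lemma C.1 holds with a fixed margin w.h.p. over the conditioning. Also $|b|\to0$ in probability, so on $\{r\le\alpha_*^2\}$ the solution has $\|\tilde W\|_F^2=O(nk)$ w.h.p. Lemmas B.2 and C.1 show that, on this event, $\rho\ge\delta t-o(1)$ w.h.p.

Take $a=(1,b/\sqrt\eta)$ and $d=(\hat\beta_1-\vartheta,0)\in\mathbb R^{n+k-1}$. Since $\rho\le\rho_a$, we obtain
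$$\delta t-o(1)\le\eta\sigma^2+\frac1n|d-\tau_1g|^2.\tag{12}$$

**Step 4: Returning to the error.** Remove the conditioning of Step 3, and work on $\{r_1\le\alpha_*^2,\ r\le\alpha_*^2\}$. The constraint gives $\tilde Pd=\tau_1\tilde Pg+\sqrt\eta\,\xi$. Hence, in probability,
$$\frac1n|\tilde P(d-\tau_1g)|^2\to\eta\delta\tau^2,\qquad\frac1n|\tilde Pd|^2\to\delta\tau^2.$$

The vector $d$ depends on $g$ only through $\tilde Pg$. Conditionally on the other variables and on $\tilde Pg$, the vector $(I-\tilde P)g$ is standard Gaussian on $\ker\tilde X$. The cross term is therefore $o_P(n)$, and
$$\frac1n|(I-\tilde P)(d-\tau_1g)|^2=(r_1-\sigma^2)-\delta\tau^2+(1-\eta)\sigma^2+o_P(1).$$

Substituting in (12) gives
$$r_1\ge\delta(t+\tau^2)-\eta\delta\tau^2-o_P(1).$$
We can take $\delta(t+\tau^2)$ arbitrarily close to $\alpha_*^2$ and $\eta$ arbitrarily small. Inequality (7) completes the proof. ∎

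### C.2 Proof of Theorem 3.2

Condition on the last $k-1$ columns of $W^*$ and subtract them. This gives the reduced model with $\varsigma=\sigma$ and $\pi$ uniform on $\{\pm1\}^n$. Take $\rho_1=1/4$ and $\rho_2=1/2$.

Fix $\omega$ whose band contains a sign vector. Among these sign vectors, let $\theta_0$ maximize $\exp(-|X_1(\beta_1-\theta)|^2/2\sigma^2)$, and call the maximum $e_0$.

**Upper bound on the band.** Let $\Pi$ project onto the column span of $W$. Every sign vector in the band has $|\Pi\theta|^2\ge n/2$. For a standard Gaussian vector $g$,
$$\mathbb Ee^{|\Pi\theta|^2/4}=\mathbb Ee^{\langle\Pi g,\theta\rangle/\sqrt2}\le\mathbb Ee^{|\Pi g|^2/4}\le2^{k/2}.$$
Markov's inequality and (5) give
$$\int\mathbf 1_{\mathcal B}\,\ell\,d\pi\le2^{k/2}e^{-n/8}L\,2^me_0.\tag{13}$$

**Lower bound under a wide prior.** Let $P_1$ project onto the row space of $X_1$. Set
$$\gamma=\mathcal N(0,25I),\qquad\gamma_0=\mathcal N\big(\theta_0,\ \sigma^2P_1+25(I-P_1)\big).$$
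Then $\mathrm{KL}(\gamma_0\|\gamma)\le n/50+k\log(5/\sigma)$. Under $\gamma_0$,
$$\mathbb E\rho\le25.5,\qquad\mathbb E|X_1(\beta_1-\theta)|^2\le|X_1(\beta_1-\theta_0)|^2+9k\sigma^2.$$
Jensen's inequality gives $\log\int\ell\,d\gamma\ge\mathbb E_{\gamma_0}\log\ell-\mathrm{KL}(\gamma_0\|\gamma)$. With (5), this yields
$$\int\ell\,d\gamma\ge L^{-1}(\sigma^3/C)^k\,(25.5)^{-m/2}e^{-n/50}e_0\tag{14}$$
for an absolute constant $C$.

**Conclusion.** Combine (13) and (14), and use $\iint\ell\,d\gamma\,d\nu\le n^3$. We obtain
$$\mathsf m\le n^3L^2(C'/\sigma^3)^k\exp\Big(-\frac n8+\frac n{50}+\frac m2\log102\Big).$$
For $\delta\le1/25$, the last exponent is at most $-n/100$ for large $n$. If $c$ is small and $k\le cn/\log(1/\sigma)$, then $L^2(C'/\sigma^5)^k\le e^{n/200}$. Hence $\mathsf m/\sigma^2\to0$.

We have $\rho\le r_1$, and $\|\hat W\|_F^2=O(nk)$ on $\{r<1/4\}$. Lemma B.2 gives $\mathbb P(r_1<1/4,\ r<1/4)\to0$, and (7) finishes the proof. ∎

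## D Optimal Implicit Bias

### D.1 Building a Decoder into a Convex Potential

Call the first $q<k$ outputs *pilots*. Fix $U_0\in\mathbb R^{n\times q}$, and let
$$D:=X^+(Y_{\le q}-XU_0).$$
Then $U_0+D$ is the interpolator of the pilot labels closest to $U_0$. The columns of $D$ lie in the row space of $X$, so $D^T\beta=D^TX^+y_j$ whenever $X\beta=y_j$.

Let $F:\mathbb R^{n\times q}\times\mathbb R^q\to\mathbb R^n$ be any Borel map. Define $W^\circ$ to have pilot columns $U_0+D$. For $j>q$, its $j$th column is the Euclidean projection of $F(D,D^TX^+y_j)$ onto $\{\beta:X\beta=y_j\}$.

**Lemma D.1.** *For every $\epsilon>0$, some smooth, strongly convex, data-independent potential satisfies $\mathbb P(\|\hat W-W^\circ\|_F>\epsilon)<\epsilon$.*

*Proof.* Smooth maps are dense for convergence in probability, and projections are 1-Lipschitz. We may therefore assume that $F$ is smooth. Choose a closed ball $\mathcal K$ whose interior contains $W^\circ$ with probability greater than $1-\epsilon/2$. For $W=[U_0+U,\beta_{q+1},\dots,\beta_k]$, define
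$$\Phi(W)=\sum_{j>q}\Big(|\beta_j-F(U,U^T\beta_j)|^2+M_1|U^T\beta_j|^2\Big)+M_2\|U\|_F^2.$$

**Convexity.** The map $F$ depends on $\beta_j$ only through $U^T\beta_j$. So on $\mathcal K$, the second derivative of $\Phi$ in $\beta_j$ along $h$ is at least
$$|h|^2+(2M_1-C)|U^Th|^2,$$
where $C$ depends only on $F$ and $\mathcal K$. Fix $M_1=C$. The Hessian block of the non-pilot columns is then at least $I$. The other second derivatives, apart from the $M_2$ term, are bounded on $\mathcal K$. Thus $\nabla^2\Phi\succeq\frac12I$ on $\mathcal K$ for all large $M_2$.

It follows that
$$\Psi(W):=\sup_{A\in\mathcal K}\Big\{\Phi(A)+\langle\nabla\Phi(A),W-A\rangle+\tfrac14\|W-A\|_F^2\Big\}$$
is finite, strongly convex and equal to $\Phi$ on $\mathcal K$.

**The minimizer.** On the feasible set, $\|U\|_F^2=\|D\|_F^2+\|U-D\|_F^2$. When $U=D$, each $U^T\beta_j$ is fixed by the constraints. So $W^\circ$ is the unique feasible minimizer of $\Phi$ with $U=D$.

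Suppose that $W^\circ$ is interior to $\mathcal K$. By compactness, the minimizer of $\Phi$ over the feasible points of $\mathcal K$ converges to $W^\circ$ as $M_2\to\infty$. It is eventually interior, and then it solves (1) for $\Psi$. Choose $M_2$ large and mollify, using Proposition A.1(e). ∎

### D.2 Proof of Theorem 3.3

Let $\mathcal S$ be the support of $B$. Choose $A\ge1$ such that $\mathcal S^n-\mathcal S^n$ has at most $e^{An}$ elements, and set
$$q=\Big\lceil\frac{(4A+1)n}{\log(1/\sigma)}\Big\rceil=O(n).$$
If $q\ge k$, the minimum-norm interpolator has $r\le C$ w.h.p., which suffices. Assume $q<k$.

Draw $U_0$ with standard Gaussian entries, and let $P=X^+X$. Standard bounds on extreme singular values show that w.h.p.
$$\|X\|+\|X^+\|\le C,\qquad\|U_0\|+\|W^*_{\le q}\|+\|D\|\le C\sqrt n,\qquad\|Z\|_F^2\le2mk.$$

For a fixed $h$, we have $|Xh|^2\sim|h|^2\chi_m^2/n$. Given the data, $D^Th$ is Gaussian with covariance $|Ph|^2I_q$. Apply Proposition A.1(c) to both, with $\eta=e^{-1-4An/m}$ and $\eta=e^{-1-4An/q}$ respectively. A union bound and $|Ph|\ge|Xh|/\|X\|$ give, w.h.p.,
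$$|D^Th|^2\ge c\,q\,e^{-4An/q}|h|^2\qquad\text{for all }h\in\mathcal S^n-\mathcal S^n.\tag{15}$$
By Fubini's theorem, we can fix a deterministic $U_0$ for which all these events still hold w.h.p.

Let $F(D,v)$ minimize $|D^Tb-v|$ over $b\in\mathcal S^n$, with ties broken in a fixed order. Write $b_j=F(D,D^TX^+y_j)$. Since $D^TX^+y_j=D^T\beta_j^*+\sigma D^TX^+z_j$,
$$|D^T(b_j-\beta_j^*)|\le2\sigma\|D\|\,\|X^+\|\,|z_j|.$$
By (15), the inequality $n/q\le e^{n/q}$ and the choice of $q$,
$$|b_j-\beta_j^*|^2\le C\sigma^2e^{(4A+1)n/q}|z_j|^2\le C\sigma|z_j|^2.$$

The projection of $b_j$ onto $\{\beta:X\beta=y_j\}$ has squared error
$$|(I-P)(b_j-\beta_j^*)|^2+\sigma^2|X^+z_j|^2\le C\sigma|z_j|^2.$$
The pilots have total squared error at most $Cnq$. Thus $W^\circ$ has $r\le C(\sigma+q/k)$ w.h.p. Apply Lemma D.1 with $\epsilon=\min\{\sigma,1/n\}$. ∎

### D.3 Proof of Theorem 3.5

Take $U_0=0$. Consider an infinite sequence of pilots $u_l=X^+y_l$ and one further output $y$. Given $X$, the pilots are i.i.d. with second moment matrix
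$$P\,\mathbb E[\beta^*\beta^{*T}]\,P+\sigma^2(X^TX)^+,\qquad P=X^+X.$$
By the law of large numbers, the sequence determines this matrix almost surely. Its range determines $P$, and so the sequence determines $X^TX$.

By invariance, $\mathcal A(X,y)$ is a Borel function of $(X^TX,X^+y)$. It is therefore a limit in probability of Borel functions of $(u_1,\dots,u_q,X^+y)$ as $q\to\infty$.

For $q\ge m$, the columns of $D=[u_1,\dots,u_q]$ span the row space almost surely, so $X^+y=(D^T)^+D^TX^+y$. Hence there are $q$ and a Borel map $F$ with
$$\mathbb P\big(|F(D,D^TX^+y)-\mathcal A(X,y)|>\epsilon/2\big)<\epsilon/2.$$
Since $\mathcal A(X,y)$ interpolates, projecting onto $\{\beta:X\beta=y\}$ does not increase this distance. Lemma D.1 with tolerance $\epsilon/2$ completes the proof. ∎
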